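# Mirror Descent for Time-Average Losses Observed Through a Poisson Flow of Unknown Intensity

Claude

*Autonomous unpublished manuscript*

*Abstract*—A system pays a time-varying convex Lipschitz loss per unit of time, but receives noisy subgradients only at the jumps of a flow with unknown random intensity. The intensity stays between known positive bounds, its reciprocal has expected total variation at most $B$ on a known horizon $T$, and neither the flow nor the losses react to the control. If they may depend on past arrivals, the minimax regret is of order $\sqrt T+\min\{B,T\}$. If intensity and losses are drawn in advance (a Cox flow), we find the minimax regret up to logarithmic factors and prove that it is sublinear exactly when $B\le T^{1+o(1)}$. Beyond this threshold the regret per unit of time forms a staircase governed by Chebyshev polynomials. We find the heights of its steps exactly for centrally symmetric sets with Euclidean norm, and within a factor of two otherwise. All upper bounds are attained by mirror descent.

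## I. INTRODUCTION

Mirror descent (MD) is a primal-dual method of convex optimization whose guarantees depend on the geometry of the feasible set [1], [2]. Nazin, Anulova, and Tremba [3] applied it to a system driven by a Poisson flow $X_t$ with unknown random intensity. For a fixed loss function $Q$ and the criterion $\mathbb E\int_0^TQ(\theta_t)\,dX_t$, they proved a regret bound of order $\sqrt T$. Their algorithm never estimates the intensity, because losses are paid at the same instants at which they are observed.

This paper asks what happens when a changing loss is paid all the time, so that $dX_t$ is replaced by $dt$, while information still comes by the flow. Busy periods are then overrepresented in the data. How irregular can the unknown intensity be before learning becomes impossible?

Let the intensity lie between known positive bounds, and let $B$ bound the expected variation of its reciprocal. Section III gives two answers. If the system may react to its own arrivals, sublinear regret is possible exactly when $B=o(T)$. For Cox flows it is possible exactly when $B\le T^{1+o(1)}$, so the intensity may switch unboundedly many times per arrival. The limiting average regret then has a separate regime between each two consecutive exponents $1+1/m$. Section IV gives an example, and the Appendix contains the proofs of the main results.

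Several lines of work are close. Continuous-time MD with uninterrupted feedback is studied in [4]. For constant intensity, time and event averages agree [5]. Online learning with missing feedback is treated in [6], where the law of the failures is known or estimated empirically, and in [7], where an unknown changing probability is inferred from simultaneous observations. Waiting times serve as inverse probability weights in [7] and [8]. I know of no earlier minimax result for the present problem.

The tools have predecessors in statistics. Lee and Weidner [9] replace inverse probability weights by polynomials estimated from a few observations with equal propensity. Pairing polynomial approximation with moment matching goes back to [10]; see [11] for Chebyshev polynomials and Poisson counts. Higher-order corrections at several resolutions appear in [12]. Aronow and Lopatto [13] use sparse blocks and exponentially reweighted priors in a lower bound for variance estimation under rough design, where a factor $e^{-C\sqrt{\ln n}}$ also arises.

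## II. PROBLEM STATEMENT

### A. Preliminaries and Notation

Let $E=\mathbb R^N$ have norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\Theta\subset E$ be convex and compact, with diameter $D>0$. A *scenario* is a filtered probability space with three objects:

1. a simple counting process $X_t$, $t\ge0$, with jump times $\tau_1<\tau_2<\cdots$ and an adapted left-continuous intensity $\lambda_t$;
2. convex losses $Q_t:\Theta\to\mathbb R$ with subgradients $\partial Q_t$, both predictable and jointly measurable with $\theta$;
3. i.i.d. noises $\xi(1),\xi(2),\ldots\in E^*$, independent of the filtration.

It is a *Cox scenario* if the whole paths of $\lambda$, $Q$, and $\partial Q$ are drawn at time 0. Given these paths, $X$ is an inhomogeneous Poisson process. In a general scenario they may also depend on past arrivals.

### B. Oracle and Control Problem

At time $\tau_i$ the oracle returns

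$$g(i)=\partial Q_{\tau_i}(\theta_{\tau_i})+\xi(i).$$

A strategy chooses $\theta_t\in\Theta$ as a measurable function of $t$, an independent random seed, and the pairs $(\tau_i,g(i))$ with $\tau_i<t$. Its regret is

$$\mathcal R_T=\sup_{u\in\Theta}\mathbb E\int_0^T\big(Q_t(\theta_t)-Q_t(u)\big)\,dt. \tag{1}$$

### C. Assumptions

The horizon $T$ and the constants $L>0$, $\sigma\ge0$, and $0<\underline\lambda<\bar\lambda$ are known.

**A1.** $\|\partial Q_t(\theta)\|_*\le L$.

**A2.** $\lambda_t\in[\underline\lambda,\bar\lambda]$, and the total variation of $1/\lambda_t$ on $[0,T]$ has expectation at most $B$.

**A3.** $\mathbb E\xi(i)=0$ and $\mathbb E\|\xi(i)\|_*^2\le\sigma^2$.

The losses may change arbitrarily fast. Let $R^{\rm gen}(T,B)$ be the infimum over strategies of the supremum of (1) over scenarios satisfying A1–A3. Define $R^{\rm Cox}(T,B)$ in the same way over Cox scenarios. Then

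$$0\le R^{\rm Cox}\le R^{\rm gen}\le LDT.$$

Put $M=L+\sigma$. The positive constants $c,C,T_0$, with or without indices, depend only on $\underline\lambda$ and $\bar\lambda$. In asymptotic statements only $T$ and $B$ vary.

## III. MIRROR DESCENT METHOD

Fix a continuous $\alpha$-strongly convex proxy function $V:\Theta\to[0,\bar V]$ and put

$$W_\beta(z)=\max_{\theta\in\Theta}\{-\langle z,\theta\rangle-\beta V(\theta)\},\qquad \Omega=\sqrt{2\bar V/\alpha}.$$

The maximizer is $-\nabla W_\beta(z)$, and $\nabla W_\beta$ is $1/(\alpha\beta)$-Lipschitz from $E^*$ to $E$ [2]. We say that MD has *scale* $H$ if $\beta=H/(\alpha\Omega)$.

### A. Two MD Algorithms

**Algorithm 1** holds the last oracle output until the next one arrives. With $g(0)=0$, $\zeta_0=0$, and scale $H=M\sqrt{2(\underline\lambda T+1)}/\underline\lambda$, it is

$$d\zeta_t=g(X_t)\,dt,\qquad\theta_t=-\nabla W_\beta(\zeta_t).$$

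The second algorithm needs more notation. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put

$$\rho=\frac{\sqrt{\bar\lambda}-\sqrt{\underline\lambda}}{\sqrt{\bar\lambda}+\sqrt{\underline\lambda}},\qquad \varepsilon_m=\frac1{\mathsf T_m\!\left(\frac{\bar\lambda+\underline\lambda}{\bar\lambda-\underline\lambda}\right)}=\frac{2\rho^m}{1+\rho^{2m}},$$

$$P_m(x)=\varepsilon_m\mathsf T_m\!\left(\frac{\bar\lambda+\underline\lambda-2x}{\bar\lambda-\underline\lambda}\right),\qquad f_m=P_{m-1}-P_m.$$

Thus $P_0=1$, $P_m(0)=1$, and $f_m(0)=0$. On $[\underline\lambda,\bar\lambda]$ we have $|P_m|\le\varepsilon_m$ and $|f_m|\le4\rho^{m-1}$. Also put

$$B_+=\max\{B,\sqrt T\},\qquad\eta_m=(T/B_+^2)^{1/(m+1)},\qquad\varkappa=4\bar\lambda/(\bar\lambda-\underline\lambda)^2.$$

The numbers $\eta_m\le1$ are nondecreasing in $m$, and $B_+\eta_1=\sqrt T$.

If the norm is Euclidean and $\Theta$ is symmetric about a point $\theta_c$, set $r=D/2$ and $\psi(\theta)=(\theta-\theta_c)/r$. Otherwise set $r=D$ and $\psi=0$.

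**Algorithm 2** has an order $1\le J\le J_{\max}=\lceil\ln T/\ln(1/\rho)\rceil$ and is defined for $T\ge T_0$.

1. For each $m\le J$, split $(0,T]$ dyadically into *cells of level $m$*, of length $h_m\in[\varkappa m^4\eta_m,\,2\varkappa m^4\eta_m)$. Also split it dyadically into *slots* of length $\Delta\ge h_J$. Unless stated otherwise, $\Delta=h_J$.

2. Start from $\zeta(0)=0$. Throughout slot $s$, apply $\theta(s)=-\nabla W_\beta(\zeta(s-1))$, with scale
$$H=M\sqrt{1+\Delta}\sum_{m\le J}m^2\rho^mB_+\eta_m. \tag{2}$$

3. For $f(x)=\sum a_lx^l$ and a cell length $h$, write $\hat f(K)=\sum a_lh^{-l}K(K-1)\cdots(K-l+1)$. For a cell $I$ of level $m$ containing $K$ arrivals, compute
$$S_I=\frac{h_m\hat f_m(K)}K\sum_{\tau_i\in I}g(i),$$
with $S_I=0$ if $K=0$.

4. Let $G_s$ be the sum of $S_I$ over the cells of all levels in slot $s$. Update
$$\zeta(s)=\zeta(s-1)+G_s+\varepsilon_JL\Delta\,\psi(\theta(s)).$$

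### B. Properties of the Proxy Function and of the Correction

The first two parts of the following statement are standard.

**Proposition 1:** (i) For any $G_1,G_2,\ldots\in E^*$, the points $\theta(s)=-\nabla W_\beta(G_1+\cdots+G_{s-1})$ with scale $H$ satisfy

$$\sum_{s\le n}\langle G_s,\theta(s)-u\rangle\le\frac\Omega2\Big(H+\frac1H\sum_{s\le n}\|G_s\|_*^2\Big) \tag{3}$$

for all $n$ and $u\in\Theta$.

(ii) $D\le2\Omega$.

(iii) For all $\theta,u\in\Theta$, we have $\|\psi(\theta)\|_*\le1$ and

$$\|\theta-u\|\le r+\langle\psi(\theta),\theta-u\rangle. \tag{4}$$

*Proof:* Step $s$ increases $W_\beta$ by at most $-\langle G_s,\theta(s)\rangle+\|G_s\|_*^2/(2\alpha\beta)$. Sum over $s$ and use $W_\beta(0)\le0$ and $W_\beta(z)\ge-\langle z,u\rangle-\beta\bar V$ to get (i). Strong convexity at the midpoint of a diameter gives $0\le\bar V-\alpha D^2/8$, which is (ii).

Part (iii) is trivial when $\psi=0$. In the symmetric case take $\theta_c=0$, so that $\|\theta\|,\|u\|\le r$. Then

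$$2r\|\theta-u\|\le r^2+\|\theta-u\|^2\le2r^2+2\langle\theta,\theta-u\rangle.\qquad\square$$

### C. Main Results

**Theorem 1 (general flows):** Under A1–A3, Algorithm 1 satisfies

$$\mathcal R_T\le\frac{\Omega M}{\underline\lambda}\sqrt{2(\underline\lambda T+1)}+LD\Big(B+\frac1{\underline\lambda}\Big). \tag{5}$$

Conversely, for $T\ge T_0$ and all $B\ge0$,

$$R^{\rm gen}(T,B)\ge cLD\big(\sqrt T+\min\{B,T\}\big).$$

**Theorem 2 (Cox flows):** Put $\Psi_m=\rho^m\min\{T,B_+\eta_m\}$ and $\Psi(T,B)=\max_{m\ge1}\Psi_m$. For $T\ge T_0$ and all $B\ge0$,

$$cLD\,\Psi(T,B)\le R^{\rm Cox}(T,B)\le C\Omega M\,\Psi(T,B)\ln^7T.$$

A single strategy that does not know $B$ attains the upper bound for all $B$, with $\ln^9T$ in place of $\ln^7T$.

**Theorem 3 (the staircase):** Fix $m\ge1$ and consider any sequence of pairs $(T,B)$ with $T\to\infty$.

(a) If $B^{m-1}=o(T^m)$, then $\limsup R^{\rm Cox}/T\le Lr\varepsilon_m$.

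(b) If $T^{m+1}=o(B^m)$, then $\liminf R^{\rm Cox}/T\ge LD\varepsilon_m/2$.

(c) If $B\ge\varepsilon_1(1+\varepsilon_1)T$, then $LD\varepsilon_1/2\le R^{\rm gen}/T\le Lr\varepsilon_1+o(1)$.

In particular, let the norm be Euclidean and $\Theta$ centrally symmetric. If $a>1$ and $1/(a-1)$ is not an integer, then

$$\lim_{T\to\infty}\frac{R^{\rm Cox}(T,T^a)}T=\frac{LD}{2\,\mathsf T_m\!\left(\frac{\bar\lambda+\underline\lambda}{\bar\lambda-\underline\lambda}\right)},\qquad m=\Big\lceil\frac1{a-1}\Big\rceil.$$

**Corollary 1:** We have $R^{\rm gen}=o(T)$ if and only if $B=o(T)$, and $R^{\rm Cox}=o(T)$ if and only if $B\le T^{1+o(1)}$. Uniformly for $\sqrt T\le B\le T$, the regret $R^{\rm gen}$ is of order $B$, whereas

$$R^{\rm Cox}=B\exp\Big(-2\sqrt{\ln(1/\rho)\ln(B^2/T)}+O(\ln\ln T)\Big). \tag{6}$$

**Remark 1:** Informally, the intensity is nearly constant on windows shorter than $T/B$. When $B\gg T$, about $T^m/B^{m-1}$ such windows contain $m$ arrivals. If this number is large, the rare coincidences make polynomials of degree $m$ in $\lambda_t$ estimable. The best such reweighting leaves a relative error $\varepsilon_m$.

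**Remark 2:** I do not determine the exact power of the logarithm in Theorem 2, the limits at the critical exponents $a=1+1/m$, or the exact step heights for other sets and norms.

## IV. EXAMPLE

A server sends a share $\theta\in[0,1]$ of a permanent workload along route 2 and the rest along route 1. The routes cost $c_1(t),c_2(t)\in[0,1]$ per unit of time, and current prices are reported only with incoming requests. Thus

$$Q_t(\theta)=(1-\theta)c_1(t)+\theta c_2(t),\qquad L=D=1.$$

Let the request intensity lie in $[1,3]$.

One switch already separates event averages from time averages. Suppose $\lambda_t=3$ and $(c_1,c_2)=(0,1)$ up to time $T/3$, and afterwards $\lambda_t=1$ and $(c_1,c_2)=(1,0)$. The best constant control per request is $\theta=0$, and its regret (1) is $T/3$. Algorithm 1 has regret $O(\sqrt T)$.

The lower-bound scenarios of the Appendix have the form of this example. Since $\mathsf T_m(2)=2,7,26,97,\ldots$, the minimax regret per unit of time has the following limits for $B=T^a$.

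| Exponent | Cox flows | General flows |
|---|---|---|
| $a<1$ | $0$ | $0$ |
| $a=1$ | $0$ | $1/4$ |
| $5/4<a<4/3$ | $1/194$ | $1/4$ |
| $4/3<a<3/2$ | $1/52$ | $1/4$ |
| $3/2<a<2$ | $1/14$ | $1/4$ |
| $a>2$ | $1/4$ | $1/4$ |

The value $1/14$ is attained by Algorithm 2 with $J=2$. A request whose cell of level 2 contains $K$ requests then has total weight

$$\frac87-\frac{2(K-1)}{7h_2}.$$

An isolated request has weight $8/7$, while the members of a rare close pair have large negative weights.

## APPENDIX

We use the compensation formula $\mathbb E\int Y_t\,dX_t=\mathbb E\int Y_t\lambda_t\,dt$, valid for predictable $Y$ with $\mathbb E\int|Y_t|\lambda_t\,dt<\infty$ [14]. Adding the noises to the initial $\sigma$-field does not change the intensity.

### A. Upper Bound in Theorem 1

Fix $u\in\Theta$. Put $z_t=\langle\partial Q_t(\theta_t),\theta_t-u\rangle$ and $w_i=\tau_{i+1}-\tau_i$, so that $|z_t|\le LD$. All sums below are over $\tau_i\le T$. Apply the compensation formula to $z_t/\lambda_t$ on $(0,T]$, and to the process equal to $z_{\tau_i}/\lambda_t$ on $(\tau_i,\tau_{i+1}]$ for $\tau_i\le T$. This gives

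$$\mathbb E\int_0^Tz_t\,dt=\mathbb E\sum\frac{z_{\tau_i}}{\lambda_{\tau_i}},\qquad\mathbb E\sum w_iz_{\tau_i}=\mathbb E\sum\frac{z_{\tau_i}}{\lambda_{\tau_{i+1}}}.$$

By A2, the right-hand sides differ by at most $LD(B+1/\underline\lambda)$. The term $1/\underline\lambda$ accounts for the interval that crosses $T$.

The noise $\xi(i)$ is centered and independent of the pair $(X,\theta_{\tau_i})$. Hence

$$\mathbb E\sum w_iz_{\tau_i}=\mathbb E\sum\langle w_ig(i),\theta_{\tau_i}-u\rangle. \tag{7}$$

Let $w(t)$ be the waiting time from $t$ to the next arrival. It is stochastically dominated by an exponential variable of rate $\underline\lambda$, and $\sum w_i^2\le2\int_0^Tw(t)\,dt+w(T)^2$. Therefore

$$\mathbb E\sum\|w_ig(i)\|_*^2\le2M^2(\underline\lambda T+1)/\underline\lambda^2=H^2.$$

Since $\zeta_{\tau_i}=\sum_{j<i}w_jg(j)$, inequality (3) bounds (7) by $\Omega H$. Convexity gives $Q_t(\theta_t)-Q_t(u)\le z_t$, and (5) follows.

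### B. Upper Bounds in Theorems 2 and 3

**Lemma 1:** Let $K$ be Poisson with mean $h\mu$, where $\mu\in[\underline\lambda,\bar\lambda]$. Let $f$ have degree at most $m$, with $|f|\le F$ on $[\underline\lambda,\bar\lambda]$. Then

$$\mathbb E\hat f(K)=f(\mu),\qquad\mathbb E\hat f(K)^2\le eF^2\max\{1,\varkappa m^4/h\}^m.$$

*Proof:* Compare coefficients in

$$\mathbb E(1+s/h)^K(1+t/h)^K=e^{\mu s}e^{\mu t}e^{\mu st/h}.$$

This gives the first claim and the identity

$$\mathbb E\hat f(K)^2=\sum_{l=0}^m\frac{(\mu/h)^l}{l!}f^{(l)}(\mu)^2.$$

Markov's inequality for polynomials states that $|f'|\le2m^2F/(\bar\lambda-\underline\lambda)$ on the interval. Iterating it bounds the $l$-th term by $F^2(\varkappa m^4/h)^l/l!$. □

In a Cox scenario, condition on the paths of the intensity and the losses, and let $b$ be the variation of $1/\lambda$ on $[0,T]$. Let $\mathbb E_s$ also condition on the past before slot $s$, and put

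$$\Gamma_s=\int_{\text{slot }s}\partial Q_t(\theta(s))\,dt.$$

**Lemma 2:** For any strategy that fixes its control at the start of each slot, almost surely

$$\|\mathbb E_sG_s-\Gamma_s\|_*\le\varepsilon_JL\Delta+\delta_s,\qquad\sum_s\delta_s\le CLb\sum_{m\le J}m^6\rho^m\eta_m.$$

Moreover, $\sum_s\mathbb E_s\|G_s\|_*^2\le CH^2$, with $H$ given by (2).

*Proof:* Let $I$ be a cell of level $m$ in slot $s$, and let $\mu$ be the mean of $\lambda_t$ on $I$. Given their number, the arrivals in $I$ form an i.i.d. sample with density $\lambda_t/(h_m\mu)$. Since $\hat f_m(0)=0$, Lemma 1 gives

$$\mathbb E_sS_I=\int_I\frac{f_m(\mu)}\mu\,\lambda_t\,\partial Q_t(\theta(s))\,dt.$$

By Markov's inequality for polynomials, $f_m(x)/x$ is $Cm^2\rho^m$-Lipschitz on $[\underline\lambda,\bar\lambda]$. Also $|\mu-\lambda_t|\le\bar\lambda^2b_I$, where $b_I$ is the variation of $1/\lambda$ on $I$. Replacing $\mu$ by $\lambda_t$ therefore changes the integral by at most $CLm^2\rho^mh_mb_I$. On each level, $\sum_Ib_I\le b$. The first claim follows because $\sum_{m\le J}f_m=1-P_J$ and $|P_J|\le\varepsilon_J$.

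For the second claim, Lemma 1 and A3 give

$$\mathbb E_s\|S_I\|_*^2\le CM^2h_m^2\rho^{2m}\eta_m^{-m}.$$

A cell is nonempty with probability at most $\bar\lambda h_m$, so $(\mathbb E_s\|S_I\|_*)^2\le\bar\lambda h_m\mathbb E_s\|S_I\|_*^2$. The $\Delta/h_m$ cells of level $m$ in a slot are conditionally independent. Hence

$$\mathbb E_s\Big(\sum_I\|S_I\|_*\Big)^2\le(1+\bar\lambda\Delta)\sum_I\mathbb E_s\|S_I\|_*^2.$$

The sum over slots is at most $C(1+\Delta)M^2m^4\rho^{2m}T\eta_m^{1-m}$, and $T\eta_m^{1-m}=(B_+\eta_m)^2$. Minkowski's inequality over the levels completes the proof. □

Put $\tilde G_s=G_s+\varepsilon_JL\Delta\psi(\theta(s))$. By Lemma 2 and (4),

$$\langle\Gamma_s,\theta(s)-u\rangle\le\langle\mathbb E_s\tilde G_s,\theta(s)-u\rangle+Lr\varepsilon_J\Delta+D\delta_s.$$

The squared norms of the correction terms sum to at most $L^2T\Delta\le CH^2$. Sum over slots, apply (3) to $\tilde G_s$, and use $\mathbb Eb\le B$ and $\Delta\le2\varkappa J^4$. We obtain

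$$\mathcal R_T\le Lr\varepsilon_JT+C\Omega MJ^6\sum_{m\le J}\rho^mB_+\eta_m. \tag{8}$$

*Theorem 2.* Let $J$ be the largest $m\le J_{\max}$ with $B_+\eta_m\le T$. The sum in (8) is then at most $J\Psi$. If $J<J_{\max}$, then $\varepsilon_JT\le2\Psi_{J+1}/\rho$, and otherwise $\varepsilon_JT\le2$. This proves the upper bound for known $B$.

*Theorem 3(a).* Take $J=m$ in (8) and note that $B_+\eta_m=(TB_+^{m-1})^{1/(m+1)}=o(T)$.

*Theorem 3(c).* Take $J=1$. Then $G_s$ is $2/(\bar\lambda+\underline\lambda)$ times the sum of the oracle outputs in the slot. In any scenario the compensation formula gives

$$\mathbb E\langle G_s,\theta(s)-u\rangle=\mathbb E\int_{\text{slot }s}\big(1-P_1(\lambda_t)\big)\langle\partial Q_t(\theta(s)),\theta(s)-u\rangle\,dt.$$

The number of arrivals in a slot is stochastically dominated by a Poisson variable of mean $\bar\lambda\Delta$, so $\mathbb E\sum\|G_s\|_*^2\le CM^2T$. As above, (3) and (4) give $\mathcal R_T\le Lr\varepsilon_1T+C\Omega M\sqrt T$.

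### C. Unknown Variation

We use a sequential comparison in the spirit of Lepski [15]. Put $n=\lceil\frac32\log_2T\rceil$ and, for $0\le k\le n$,

$$B_k=2^k\sqrt T,\qquad U_k=\Omega M\Psi(T,B_k)\ln^7T.$$

For $B\ge\sqrt T$, the function $\Psi(T,B)$ is nondecreasing in $B$ and $\Psi(T,B)/B$ is nonincreasing. Hence $U_k\le U_{k+1}\le2U_k$.

Let $G^k_s$ be the statistics of Algorithm 2 tuned to $B_k$ as in the proof of Theorem 2. Use the largest of their slot lengths as a common $\Delta\le C\ln^4T$. The scales (2) then satisfy $\Omega H_k\le CU_k$.

The strategy runs in epochs $j=0,1,\ldots,n$. Epoch $j$ restarts MD with inputs $G^j_s$, scale $H_j$, and no correction $\psi$. With sums over the slots of the current epoch, put

$$Z^k_s=\max_{u\in\Theta}\sum_{i\le s}\langle G^k_i,\theta(i)-u\rangle.$$

Define $Z_s$ in the same way with $\Gamma_i$ in place of $G_i^k$. An epoch $j<n$ ends as soon as $Z^k_s>C_1(n+1)U_k$ for some $k\ge j$.

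Condition on the paths as before. If $b>B_n\ge T^2$, then $\Psi(T,b)\ge\rho^2T$ and the bound $LDT$ suffices. Otherwise let $k_*$ be the least $k$ with $b\le B_k$. We claim that, given the past at the start of any epoch,

$$\mathbb E\max_s|Z^k_s-Z_s|\le CU_k,\qquad k\ge k_*. \tag{9}$$

Lemma 2 bounds the contribution of the biases by $CU_k$. For $\Xi_i=G^k_i-\mathbb E_iG^k_i$, follow [16] and let $v_i^\pm$ be the MD points of scale $H_k$ driven by $\pm\Xi_i$. Then

$$\sum_{i\le s}\langle\pm\Xi_i,\theta(i)-u\rangle=\sum_{i\le s}\langle\pm\Xi_i,v_i^\pm-u\rangle+\sum_{i\le s}\langle\pm\Xi_i,\theta(i)-v_i^\pm\rangle.$$

Inequality (3) bounds the first sum uniformly in $s$ and $u$. The second is a martingale, to which Doob's inequality applies. By Lemma 2, both expected maxima are at most $C\Omega H_k$. This proves (9).

In an epoch $j\ge k_*$, (3) gives $\mathbb E\max_s(Z^j_s)^+\le CU_j$. By (9), the expected regret of the epoch is at most $CU_j$, and $\mathbb E\max_s(Z^k_s)^+\le CU_k$ for all $k\ge j$. For large $C_1$, Markov's inequality and a union bound show that the test ends this epoch with conditional probability at most $1/4$. These epochs therefore cost at most

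$$C\sum_{j\ge k_*}4^{k_*-j}U_j\le CU_{k_*}.$$

In an epoch $j<k_*$, the statistic $Z^{k_*}_s$ stays below its threshold before the last slot. By (9), the epoch costs at most $C(n+1)U_{k_*}+LD\Delta$.

The total is at most $C\Omega M\Psi(T,b)\ln^9T$. Finally, $\Psi(T,b)\le(1+b/B_+)\Psi(T,B)$, so $\mathbb E\Psi(T,b)\le2\Psi(T,B)$. This proves the last assertion of Theorem 2.

### D. Lower Bounds

Choose $\theta^\pm\in\Theta$ and $v\in E^*$ with $\|v\|_*=1$ and $\langle v,\theta^+-\theta^-\rangle=D$. The function

$$y(\theta)=\langle v,2\theta-\theta^+-\theta^-\rangle/D$$

maps $\Theta$ into $[-1,1]$, and $y(\theta^\pm)=\pm1$. Given a flow and a predictable process $q_t\in\{-1,1\}$, define two noiseless scenarios $\omega=\pm1$ by

$$Q_t(\theta)=\tfrac12LD\big(1+\omega q_ty(\theta)\big),\qquad\partial Q_t=L\omega q_tv.$$

The observations amount to the arrival times with *marks* $\omega q_{\tau_i}$. Let $d$ be the total variation distance between their two laws on $[0,T]$.

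**Lemma 3:** Suppose that $\mathbb Eq_t=\gamma\ge0$ and $|\mathbb E_\omega(q_t-\gamma)y(\theta_t)|\le\delta$ for all $t\le T$, both $\omega$, and all strategies. Then every strategy has, in one of the two scenarios,

$$\mathcal R_T\ge\tfrac12LDT\big(\gamma(1-d)-\delta\big).$$

*Proof:* The regret against $\theta^{-\omega}$ is at least $\frac12LD\int_0^T(\gamma+\omega\gamma\mathbb E_\omega y(\theta_t)-\delta)\,dt$. Average over $\omega$ and use $|\mathbb E_+y(\theta_t)-\mathbb E_-y(\theta_t)|\le2d$. □

*1) Constant intensity.* Let $\lambda_t=\underline\lambda$. Draw $q_t$ independently on consecutive intervals of length $\ell_0$, with mean $\gamma=1/(3\sqrt{\underline\lambda T})\le1/2$. Each observed sign contributes at most $3\gamma^2$ to the Kullback–Leibler divergence. The total is at most $1/3$, so $d\le1/2$ by Pinsker's inequality.

Deleting the arrivals of the current interval from the input of the strategy makes $\theta_t$ independent of $q_t$. This changes $\theta_t$ with probability at most $\underline\lambda\ell_0$, so $\delta\le4\underline\lambda\ell_0$. Letting $\ell_0\to0$ gives

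$$R^{\rm Cox}(T,0)\ge cLD\sqrt T. \tag{10}$$

*2) General flows.* We build a flow whose observed law is homogeneous Poisson although its intensity changes, a phenomenon familiar from Burke's theorem [17]. Let $0<\varepsilon\le\varepsilon_1$, $p=(1+\varepsilon)/2$, and $\mu=2p\underline\lambda$.

In state $q_t=1$ the intensity is $\underline\lambda$. In state $q_t=-1$ it is $\lambda'=p\underline\lambda/(1-p)\le\bar\lambda$. At time 0 and just after each arrival, redraw the state, choosing $1$ with probability $p$. Between arrivals, let it pass from $1$ to $-1$ at rate $\varepsilon\underline\lambda$.

Let $a_\pm(t)$ be the probability that, $t$ time units after a redraw, no arrival has occurred and the state is $\pm1$. Then

$$\dot a_+=-\mu a_+,\qquad\dot a_-=\varepsilon\underline\lambda a_+-\lambda'a_-.$$

The solution is $a_+=pe^{-\mu t}$ and $a_-=(1-p)e^{-\mu t}$. Since $p\underline\lambda=(1-p)\lambda'=\mu/2$, both scenarios produce a Poisson flow of rate $\mu$ with independent fair marks. Given the observed past, $q_t$ has mean $\varepsilon$. Thus Lemma 3 applies with $\gamma=\varepsilon$ and $d=\delta=0$.

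The law of the state is stationary, and switches occur at mean rate $(1-p)\lambda'p=p^2\underline\lambda$ in each direction. Each changes $1/\lambda$ by $\varepsilon/(p\underline\lambda)$. The expected variation is therefore $\varepsilon(1+\varepsilon)T$, and

$$R^{\rm gen}(T,B)\ge\tfrac12LD\varepsilon T\quad\text{whenever }\varepsilon(1+\varepsilon)T\le B.$$

The choice $\varepsilon=\varepsilon_1$ completes Theorem 3(c). The choice $\varepsilon=\min\{\varepsilon_1,B/(2T)\}$, together with (10), completes Theorem 1.

*3) Cox flows.* Put $A=2\bar\lambda^2/\underline\lambda$.

**Lemma 4:** Let $m,n\ge1$ be integers, $\ell=T/n$, and $0<\phi\le1$. If $A\ell\le1$ and $2n\phi\le\underline\lambda B$, then

$$R^{\rm Cox}(T,B)\ge\tfrac12LD\phi T\Big[\varepsilon_m\Big(1-2\phi\sqrt{n(A\ell)^{m+1}}\Big)-7\bar\lambda\ell\Big]. \tag{11}$$

*Proof:* We may assume that the bracket is positive. Let $x_0<\cdots<x_m$ be the points of $[\underline\lambda,\bar\lambda]$ with $P_m(x_j)=(-1)^j\varepsilon_m$, and let $l_j$ be their Lagrange polynomials. The sign of $l_j(0)$ is $(-1)^j$. Put $\pi_j=\varepsilon_m|l_j(0)|$. Interpolating $P_m$, $1$, and $x^k$ at zero gives

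$$\sum\pi_j=1,\qquad\sum(-1)^j\pi_j=\varepsilon_m,\qquad\sum(-1)^j\pi_jx_j^k=0\quad(1\le k\le m). \tag{12}$$

Split $(0,T]$ into $n$ independent blocks of length $\ell$. A block is *active* with probability $\phi$ and *passive* otherwise.

- In an active block, draw $j$ with probability $\tilde\pi_j=\pi_je^{x_j\ell}/Z$, where $Z\ge1$ normalizes. Set $\lambda_t=x_j$ and $q_t=(-1)^j$.
- In a passive block, set $\lambda_t=\underline\lambda$. Let $q_t$ take independent fair signs on subintervals of length at most $\phi\ell/2$.

The expected variation of $1/\lambda$ is at most $2n\phi/\underline\lambda\le B$. Since $\sum|\tilde\pi_j-\pi_j|\le e^{\bar\lambda\ell}-1\le2\bar\lambda\ell$, we have $\phi(\varepsilon_m-2\bar\lambda\ell)\le\gamma\le\phi$.

To bound $\delta$, write

$$q_t-\gamma=(q_t\mathbf 1_{\rm active}-\gamma)+q_t\mathbf 1_{\rm passive}.$$

The first term is centered and has mean modulus at most $2\phi$. It is independent of the control computed without the arrivals of the current block. Given the paths, such arrivals occur with probability at most $\bar\lambda\ell$. So this term contributes at most $4\phi\bar\lambda\ell$. Deleting the current subinterval instead shows that the second term contributes at most $\phi\bar\lambda\ell$. Hence $\delta\le5\phi\bar\lambda\ell$.

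It remains to bound $d$. Let $p_\pm$ be the densities of the observations in one block. Configurations of $k$ ordered times have volume $\ell^k/k!$. The densities agree on the empty configuration and on configurations with both marks. At $k\ge1$ arrivals with equal marks,

$$|p_+-p_-|=\frac\phi Z\Big|\sum_j(-1)^j\pi_jx_j^k\Big|.$$

By (12) this vanishes for $k\le m$. It is always at most $\phi\bar\lambda^k$.

If $\phi\le1/2$, the passive component gives $p_++p_-\ge e^{-1}(\underline\lambda/2)^k$ at these configurations. Therefore

$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2e\phi^2\sum_{k>m}\frac{(A\ell)^k}{k!}\le4\phi^2(A\ell)^{m+1}.$$

The squared Hellinger distance on the left is subadditive over independent blocks and dominates the squared total variation distance. Thus $d\le2\phi\sqrt{n(A\ell)^{m+1}}$.

If $\phi>1/2$, direct summation gives $d\le\min\{1,n(A\ell)^{m+1}\}$, which implies the same bound. Lemma 3 now yields (11). □

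For Theorem 3(b), take $\phi=1$ and $n=\lfloor\underline\lambda B/2\rfloor$. Then $\ell\to0$ and $n\ell^{m+1}=T^{m+1}/n^m\to0$, so the bracket in (11) tends to $\varepsilon_m$.

For Theorem 2, let $m$ maximize $\Psi_m$. If $m=1$, use (10). If $m\ge2$, then $B>\sqrt T$, and $\Psi_m\ge\Psi_{m-1}$ implies

$$\rho^{-1}\le\eta_m/\eta_{m-1}=\eta_m^{-1/m}.$$

Hence $\eta_m\le\rho^m\le\varepsilon_m$. Take

$$n=\lceil T/(c_1\eta_m)\rceil,\qquad\phi=c_2\min\{1,B\eta_m/T\},$$

with $c_1=\min\{1/A,1/(28\bar\lambda)\}$. Then $A\ell\le\eta_m\le1$ and $7\bar\lambda\ell\le\varepsilon_m/4$. For $T\ge c_1$ we also have $2n\phi\le4c_2B/c_1$ and

$$\phi^2n(A\ell)^{m+1}=A\phi^2T(A\ell)^m\le Ac_2^2B^2\eta_m^{m+2}/T\le Ac_2^2.$$

For small $c_2$, Lemma 4 applies and its bracket is at least $\varepsilon_m/4$. This gives $R^{\rm Cox}\ge c_2LD\Psi/8$ and completes Theorem 2.

### E. Proof of Corollary 1

The statements on $R^{\rm gen}$ follow from Theorem 1. If $B\le T^{1+o(1)}$, Theorem 3(a) applies for every $m$, and $\varepsilon_m\to0$. Otherwise $B\ge T^{1+\nu}$ along a subsequence for some $\nu>0$, and Theorem 3(b) applies with $m>1/\nu$.

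For $\sqrt T\le B\le T$, put $x=\ln(1/\rho)$ and $z=\ln(B^2/T)$. Then

$$\ln(B/\Psi)=\min_{m\ge1}\Big\{mx+\frac z{m+1}\Big\}.$$

The minimum is at least $2\sqrt{xz}-x$. The choice $m=\max\{1,\lfloor\sqrt{z/x}\rfloor\}$ shows that it is at most $2\sqrt{xz}+x$. Theorem 2 now gives (6). □
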